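# Bounded Multimodality for Bayesian Inference in Function Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the multimodality of a Bayes posterior in function space stays bounded as data accumulate. Take any Gaussian prior with continuous sample paths and any regular pointwise likelihood with positive Fisher information, and generate data from this model. For every $\varepsilon>0$ there is a number $J$ such that, with probability $1-\varepsilon$, the posterior is within total variation $\varepsilon$ of a mixture of $J$ log-concave measures at every sample size $N$. The number $J$ depends neither on $N$ nor on the inputs, which may be chosen adaptively. The likelihood need not be log-concave or identifiable, and the prior may be arbitrarily rough. The mixture is explicit and yields a Langevin sampler that runs in time polynomial in $N$ without a warm start. For identifiable likelihoods and i.i.d. inputs, one component suffices asymptotically. For priors on a reproducing kernel Hilbert space (RKHS), we prove a companion result for the unmodified Wasserstein gradient flow. Examples show that continuity of the paths, positivity of the Fisher information and the assumption on the data cannot be dropped.

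## 1 Introduction

Gaussian process (GP) priors are often combined with likelihoods that are not log-concave, such as Student-$t$ errors, mixtures, noisy labels or wrapped phases. The posterior is then non-convex, and its effective dimension grows with the sample size $N$. Generic bounds on the cost of sampling such a measure are exponential in that dimension. Sparse variational GPs (Titsias, 2009) avoid the difficulty by imposing a Gaussian shape.

Wild et al. (2025) remove this constraint. Their Projected Langevin Sampling (PLS) follows a Wasserstein gradient flow (WGF), realised as a Langevin diffusion in an RKHS. Its guarantees require a convex negative log likelihood, yet in their experiments a modest number of independent diffusions also recovered bimodal posteriors. They close by asking how such inference can handle multimodal posteriors, and whether it extends to Banach spaces.

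We address both questions, for data generated by the model, in three steps:

1. In Section 3, we approximate the prior by a mixture of $J$ narrow Gaussian measures and attach a Langevin sampler to each.
2. In Section 4, we prove that one finite $J$ serves for all sample sizes and all designs (Theorem 2). We also show that boundedly many runs of the original WGF suffice, once they are reweighted (Theorem 5).
3. In Section 5, we show that the main hypotheses cannot be removed (Proposition 6).

Section 2 describes the setting and summarises the results. Proofs are in the appendices.

## 2 Function Space Inference Without Convexity

### 2.1 The Model

Let $\mathcal X$ be a compact metric space and $\Pi$ a centred Gaussian measure on $C(\mathcal X)$ with covariance kernel $r$. This includes every centred Gaussian measure on a separable Banach space, observed through linear functionals of norm at most one: take $\mathcal X$ to be the dual unit ball with its weak-\* topology.

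We draw $F\sim\Pi$. At step $n$, a *design rule* selects $x_n\in\mathcal X$ as a measurable function of the earlier data and of auxiliary randomness independent of $F$. Then $y_n$ is drawn from a density $p(\cdot\mid F(x_n))$ on a standard Borel space. Fixed, i.i.d. and adaptive designs are all covered. With $c(y,t):=-\log p(y\mid t)$, the Bayes posterior is
$$
\Pi_{\rm B}^N(df)\ \propto\ \exp\Big(-\sum_{n=1}^N c\big(y_n,f(x_n)\big)\Big)\,\Pi(df).
$$

Primes denote derivatives in $t$, and $\mathbb E_t$ is expectation over $y\sim p(\cdot\mid t)$. We write $\|f\|_N:=\max_{n\le N}|f(x_n)|$. A measure on functions is *log-concave* if all its finite-dimensional marginals are.

### 2.2 Regular Likelihoods

**Definition 1.** The likelihood is *regular at level* $B\in(0,\infty]$ if $c(y,\cdot)\in C^3(\mathbb R)$ and there are a measurable function $L$ and constants $a,b>0$ with
$$
|c''(y,t)|,\ |c'''(y,t)|\le L(y)\quad\text{for }|t|\le B+1,
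$$
$$
\mathbb E_t\,c''(y,t)\ge a,\qquad \mathbb E_t\,e^{L(y)/b}\le2\quad\text{for }|t|\le B .
$$
It is *regular* if this holds for every finite $B$, and *uniformly regular* if it holds for $B=\infty$. We put
$$
\rho:=\frac a{6b},\qquad s:=\frac a{10b^2}.
$$

Jensen's inequality gives $a\le\mathbb E_tL\le b$, so $\rho\le1/6$. The quantity $\mathbb E_t c''(y,t)$ is the Fisher information. No sign condition is imposed on $c''$ itself.

The Student-$t$ and shift-mixture likelihoods used by Wild et al. (2025) are uniformly regular. So is the von Mises likelihood $p(y\mid t)\propto\exp\cos(2\pi(y-t))$ on $[0,1)$, which identifies $t$ only modulo one. Bernoulli, Poisson and Gaussian observations are regular under any $C^3$ link that has non-vanishing derivative and takes values in the interior of the parameter space. This includes classification with label noise.

### 2.3 Contributions

- We prove a **bound on multimodality that is uniform in the data size and the design**. Sample continuity is the only assumption on the Gaussian prior. In particular, we cover priors such as Brownian motion, whose paths lie in no RKHS of bounded functions (Steinwart, 2024).
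- We obtain a **polynomial-time sampler for the Bayes posterior**, including the weights of its modes. It needs no pilot estimate of $F$.
- We prove **asymptotic log-concavity** for identifiable likelihoods, and a **non-convex guarantee for the WGF** of Wild et al. (2025).

## 3 Anchored Diffusions for Multimodal Inference

PLS treats $M$ coefficients of $F$ as sufficient for the data, which forces $M$ to grow with $N$. We ask only that the posterior be log-concave once these coefficients are roughly known. A fixed $M$ turns out to be enough for this.

### 3.1 Splitting the Prior

Write $F=\sum_m\xi_m\psi_m$, where the $\xi_m$ are independent standard normals and $(\psi_m)$ is an orthonormal basis of the RKHS of $r$. The series converges in $C(\mathcal X)$, almost surely and in mean (Bogachev, 1998, Section 3.5). One may use the Karhunen–Loève basis, or orthonormalise kernel sections at a dense sequence of inducing points.

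A *splitting* consists of an integer $M$ and numbers $\eta_1,\dots,\eta_M\in(0,1]$. With further independent standard normals $\xi'_m$, it defines an *anchor* and a *remainder*
$$
\mu:=\sum_{m\le M}\sqrt{1-\eta_m^2}\;\xi'_m\psi_m,\qquad
Z:=\sum_{m\le M}\eta_m\xi_m\psi_m+\sum_{m>M}\xi_m\psi_m ,
$$
so that $\mu+Z\sim\Pi$. Let $H$ be the RKHS of the covariance of $Z$, and put
$$
w:=\mathbb E\|Z\|_\infty,\qquad\sigma^2:=\sup_x\operatorname{Var}Z(x).
$$
Before seeing any data, we draw independent anchors $\mu_1,\dots,\mu_J$. We write $\Pi_j$ for the law of $\mu_j+Z$ given $\mu_j$.

### 3.2 Certified Components

Fix $N$. Factorising the Gram matrix of $Z$ gives $Z(x_n)=A_n^\top z$, where $z\sim\mathcal N(0,I_d)$, $d\le N$ is the rank, and $|A_n|\le\sigma$.

We call anchor $j$ *certified* if $\|\mu_j\|_N\le B+\rho$ and
$$
\tfrac12I_d+\sum_{n=1}^N\Big(c''\big(y_n,\mu_j(x_n)\big)-2\rho L(y_n)\Big)A_nA_n^\top\succeq0. \tag{1}
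$$

For a certified anchor, let $c_{j,n}$ agree with $c(y_n,\cdot)$ on $[\mu_j(x_n)-\rho,\mu_j(x_n)+\rho]$. Outside this interval, continue it by its second-order Taylor polynomials at the endpoints. Define
$$
Q_j(df):=\zeta_j^{-1}\exp\Big(-\sum_nc_{j,n}(f(x_n))\Big)\Pi_j(df),\qquad D_j:=\{f:\|f-\mu_j\|_N\le\rho\},
$$
where $\zeta_j$ is the normalising constant. Under $Q_j$, the vector $z$ has potential
$$
V_j(z)=\tfrac12|z|^2+\sum_nc_{j,n}\big(\mu_j(x_n)+A_n^\top z\big).
$$

Put $\Gamma_j:=\nabla^2V_j(0)$ and $R:=\rho\sum_nL(y_n)A_nA_n^\top$. By construction, $\Gamma_j-R\preceq\nabla^2V_j\preceq\Gamma_j+R$ everywhere. Condition (1) says that $\Gamma_j\succeq\frac12I+2R$. Hence
$$
\nabla^2V_j\succeq\tfrac12I,\qquad \tfrac12\Gamma_j\preceq\nabla^2V_j\preceq\tfrac32\Gamma_j . \tag{2}
$$
In the variable $\Gamma_j^{1/2}z$, the potential is therefore strongly convex with condition number at most $3$.

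A set $S$ of certified anchors is *admissible* if it contains every certified $j$ with $Q_j(D_j)\ge3/4$. Our approximation to the posterior is
$$
\widehat\Pi^N_S\ \propto\ \sum_{j\in S}\zeta_j\,\mathbf 1_{D_j}\,Q_j . \tag{3}
$$
The sets $D_j$ are convex. Given $z$, the function is Gaussian with affine mean and constant covariance. Thus (3) is a mixture of at most $J$ log-concave measures.

### 3.3 Anchored Langevin Sampling (ALS)

1. Discard the anchors that are not certified.
2. For each remaining anchor, estimate $Q_j(D_j)$ to within $1/8$ by Langevin sampling. Put $j$ in $S$ if the estimate is at least $5/8$.
3. Estimate $\zeta_j$ for each $j\in S$ to within a factor $1\pm\varepsilon$ by annealed Langevin sampling.
4. Draw $j\in S$ with probability proportional to this estimate, and draw $z$ from $Q_j$. Accept if the resulting function values lie in $D_j$, and otherwise repeat this step.
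5. Extend the accepted values to test inputs by Gaussian conditioning under $\Pi_j$, for instance with Matheron's rule.

The first three steps can be run in parallel over the anchors.

## 4 Theoretical Guarantees and Connections to Earlier Work

### 4.1 Boundedly Many Components

**Theorem 2.** *There is a universal constant $c_0>0$ with the following property. Let $\varepsilon\in(0,1)$ and $\gamma:=\varepsilon^2/20$. Let the likelihood be regular at a level $B$ with $\Pi(\|F\|_\infty>B)\le\gamma$. Choose a splitting and an integer $J$ such that*
$$
w+\sigma\sqrt{\log(1/\gamma)}\le c_0\min\{\rho,\sqrt s\},\qquad J\ge\gamma^{-2}\prod_{m\le M}\eta_m^{-2}. \tag{4}
$$
*Such a choice exists for every centred Gaussian measure on $C(\mathcal X)$. Then for every design rule, with probability at least $1-\varepsilon$ over the anchors, $F$ and the data,*
$$
\operatorname{TV}\big(\Pi^N_{\rm B},\widehat\Pi^N_S\big)\le\varepsilon\qquad\text{for all }N\ge1\text{ and all admissible }S .
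$$

Neither $N$ nor the design appears in (4). The prior has to be resolved only to a fixed accuracy, determined by $\varepsilon$ and the likelihood. The posterior may be informative in arbitrarily many further directions, but these require no further components. Since the bound holds for all $N$ at once, the same anchors serve throughout a sequential experiment.

The proof rests on a curvature estimate. At the true function, each $c''(y_n,F(x_n))$ has positive mean but may be negative. Ordinary matrix concentration controls the resulting Hessian at the cost of a logarithm of the dimension, which diverges with $N$. We let the prior precision pay this cost direction by direction, so that the dimension is replaced by a convergent series (Lemma 8). The majorising measure theorem shows that sample continuity supplies enough precision to do so (Lemma 9).

**Corollary 3.** *On the event of Theorem 2, ALS returns a draw whose law is within total variation $O(\varepsilon)$ of $\Pi^N_{\rm B}$. Given the Gram matrix of $Z$ and the anchor values at the inputs, Steps 1–4 take*
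$$
\widetilde O\big(J\,N^{10/3}\varepsilon^{-2}\big)
$$
*arithmetic operations and evaluations of $c,c',c''$ and $L$. Suppose in addition that the likelihood is uniformly regular and that $\Pi$ is a Gaussian measure on an RKHS with continuous kernel. Then one can take $J=\varepsilon^{-4-o(1)}$ as $\varepsilon\to0$.*

Here $\widetilde O$ hides logarithms of $N$, $J$, $1/\varepsilon$ and $2+\max_{j,n}|c'(y_n,\mu_j(x_n))|$. For a fixed RKHS prior of the kind studied by Wild et al. (2025) and a uniformly regular likelihood, the cost is thus polynomial in both $N$ and $1/\varepsilon$.

### 4.2 Identifiable Likelihoods

**Theorem 4.** *Let the likelihood be regular, and let distinct values of $t$ give distinct laws $p(\cdot\mid t)$. Let the inputs be i.i.d. from a distribution with full support. Then, almost surely, the total variation distance from $\Pi^N_{\rm B}$ to the set of log-concave measures tends to zero.*

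The Bernstein–von Mises theorem can fail in infinite dimensions (Freedman, 1999). Theorem 4 shows that its computationally useful consequence, asymptotic log-concavity, holds for every continuous Gaussian prior.

### 4.3 The Unmodified Gradient Flow

We now adopt the setting of Wild et al. (2025). Let $k$ be a continuous kernel with $k(x,x)\le1$, and let $\Pi=\mathcal N(0,C)$ on $H_k$, with $C$ injective and of trace class. The WGF is the law of the solution to
$$
dG_t=-\Big(C^{-1}G_t+\sum_{n=1}^Nc'\big(y_n,G_t(x_n)\big)k(x_n,\cdot)\Big)dt+\sqrt2\,dW_t, \tag{5}
$$
where $W$ is a cylindrical Wiener process. We write $P_t$ for its transition kernel.

**Theorem 5.** *Let the likelihood be uniformly regular, with $p(y\mid\cdot)$ bounded for each $y$. For $\varepsilon\in(0,1)$ and $t>0$, put*
$$
\theta_0:=\frac{1+\log_+(\operatorname{tr}C/s)}s,\qquad T:=\min\{t,\varepsilon/\theta_0\},\qquad\delta:=\min\{\rho,\varepsilon\sqrt T\}.
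$$
*Fix $f_1,\dots,f_J\in H_k$, and let $\pi_j$ be the posterior mass of the Voronoi cell of $f_j$ in $H_k$, with ties broken by index. For every $N$ and every design rule,*
$$
\mathbb E\operatorname{TV}\Big(\Pi^N_{\rm B},\ \sum_{j=1}^J\pi_jP_t(f_j,\cdot)\Big)\le2\varepsilon+\Pi\Big(\min_j\|F-f_j\|_k>\delta\Big).
$$

If the $f_j$ are independent prior draws, the last term has expectation $\int\big(1-\Pi\{g:\|g-f\|_k\le\delta\}\big)^J\,\Pi(df)$. This tends to zero as $J\to\infty$ and does not involve the data. Boundedly many diffusions started from the prior therefore reproduce the posterior in bounded time, once they are correctly weighted. Theorem 5 does not compute the weights $\pi_j$, whereas ALS computes the weights of its own components.

### 4.4 Related Approaches

The closest results are those of Nickl and Wang (2020), Bohr and Nickl (2021) and Altmeyer (2022). From them we take the idea that Fisher information creates curvature near the truth, which a globally log-concave surrogate can exploit. Their samplers require an initialiser near the truth; Wang (2026) treats its construction for some inverse problems.

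For pointwise likelihoods, Altmeyer (2022, Section 2) assumes an invertible link, a truncated and $N$-dependent prior with Sobolev index $\alpha>1$, and i.i.d. inputs with density bounded above and below. Theorem 2 needs none of these and allows persistent multimodality. On the other hand, those works give guarantees for each fixed smooth truth and cover non-linear forward maps. Our probabilities include the draw of $F$, as in the prior-averaged bounds of Burt et al. (2019).

The spectral gaps of Hairer et al. (2014) are uniform in the discretisation, but not in $N$. Single chains can fail from cold starts (Bandeira et al., 2023), and gradient flows move mass between modes slowly (McBride et al., 2026). Reweighting separate chains is a known practical remedy (Yao et al., 2022). To our knowledge, it was not known that the number of chains can be bounded independently of $N$ in function space.

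The splitting in Section 3.1 is related to the Gaussian decompositions of Bauerschmidt and Bodineau (2019) and Koehler et al. (2022) for spin systems. The random anchors implement the soft covering argument of Wyner (1975).

## 5 Illustrations of Sharpness

Let $\mathcal X=\{1,2,\dots,\infty\}$ be the one-point compactification of $\mathbb N$. Let $F(m)\sim\mathcal N(0,v_m)$ be independent, with $F(\infty)=0$, and let the inputs cycle through $1,\dots,d$. Denote by $\mathfrak e(d,J)$ the upper limit, as $N\to\infty$, of the total variation distance from $\Pi^N_{\rm B}$ to the mixtures of $J$ log-concave measures.

**Proposition 6.** *In each of the following cases, $\mathfrak e(d,J)\to1$ almost surely as $d\to\infty$, for every $J$.*

1. ***A single irregular point.*** *Here $v_m=m^{-2}$, and $y\sim\mathcal N(t^2,1)$ or $y\sim\operatorname{Poisson}(t^2)$.*
2. ***Bounded but discontinuous paths.*** *Here $v_m=1/\log(m+1)$, and the likelihood is von Mises.*
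3. ***Data not from the model.*** *Here $v_m=m^{-2}$, the likelihood has standard Cauchy errors, and the responses at each input alternate between $2$ and $-2$.*

*Moreover, if $v_m=\mathbf 1\{m\le M\}$ and the likelihood is von Mises, then $\mathfrak e(M,J)\ge1-J(2/3)^M$ almost surely.*

In the Gaussian version of the first case, the Fisher information vanishes only at $t=0$. The Poisson version is the likelihood of the bimodal example in Wild et al. (2025). The last statement shows that the exponential dependence of $J$ on $M$ cannot be avoided.

## 6 Conclusion

For a continuous Gaussian prior, a regular likelihood and data from the model, the posterior is close to a mixture of boundedly many log-concave measures, whatever the sample size and design. Non-convexity then costs a factor that does not depend on $N$. The RKHS retains a role in the analysis, but it no longer has to contain the sample paths.

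Two limitations remain. Our bound on $J$ can be very large, so the result concerns complexity in $N$ and does not give a tuning rule. The theorems also make no claim for every fixed truth, and finding conditions under which they do is a natural next step.

## Appendix A. Curvature Near the Truth

Define
$$
\kappa(y,t):=c''(y,t)-3\rho L(y).
$$
For $|t|\le B$, this is a lower bound for $c''(y,\cdot)$ on $[t-3\rho,t+3\rho]$.

**Lemma 7.** *If $|t|\le B$ and $0\le\theta\le s$, then $\mathbb E_t\,e^{-\theta\kappa(y,t)}\le1$.*

*Proof.* We have $\mathbb E_t\kappa\ge a-3\rho b=a/2$ and $|\kappa|\le\frac32L$. Since $\theta\le1/(10b)$, also $\theta|\kappa|\le L/(2b)$. The bound $L^2\le16e^{-2}b^2e^{L/(2b)}$ then gives
$$
\mathbb E_t\big[\kappa^2e^{\theta|\kappa|}\big]\le36e^{-2}b^2\,\mathbb E_te^{L/b}\le10b^2 .
$$
From $e^{-u}\le1-u+\frac12u^2e^{|u|}$ we obtain $\mathbb E_te^{-\theta\kappa}\le1-\theta a/2+5\theta^2b^2\le1$. ∎

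The next lemma uses the trace-exponential method of Ahlswede and Winter (2002) in supermartingale form (see Tropp, 2011). We start the supermartingale from a non-zero diagonal matrix.

**Lemma 8.** *Let $g_1,g_2,\dots$ be measurable functions with $\sum_mg_m(x)^2\le s$ for all $x$, and let $\alpha_m\in\mathbb R$. Generate data from a fixed $f$ with $\|f\|_\infty\le B$ under any design rule, and put $\kappa_n:=\kappa(y_n,f(x_n))$. With probability at least $1-\sum_me^{-\alpha_m}$,*
$$
\sum_m\alpha_mv_m^2+\sum_{n=1}^N\kappa_n\Big(\sum_mv_mg_m(x_n)\Big)^2\ge0
$$
*for all $N$ and all finitely supported sequences $v$.*

*Proof.* Fix $q$, and put $b_n:=(g_m(x_n))_{m\le q}$ and
$$
X_N:=-\operatorname{diag}(\alpha_1,\dots,\alpha_q)-\sum_{n\le N}\kappa_nb_nb_n^\top .
$$
The matrix $\exp(-\kappa_Nb_Nb_N^\top)$ has eigenvalue $e^{-\kappa_N|b_N|^2}$ along $b_N$ and is the identity on $b_N^\perp$. Since $|b_N|^2\le s$, Lemma 7 shows that its expectation given the past and $x_N$ is $\preceq I$.

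The Golden–Thompson inequality gives
$$
\operatorname{tr}e^{X_N}\le\operatorname{tr}\big(e^{X_{N-1}}e^{-\kappa_Nb_Nb_N^\top}\big).
$$
Hence $\operatorname{tr}e^{X_N}$ is a non-negative supermartingale with initial value at most $\sum_me^{-\alpha_m}$. By the maximal inequality, this number bounds the probability that it ever reaches $1$.

If it stays below $1$, every $X_N$ is negative definite. This is the claim for $v$ supported on $\{1,\dots,q\}$. The events on which the claim fails increase with $q$, so we may let $q\to\infty$. ∎

**Lemma 9.** *There is a universal constant $K\ge1$ such that $H$ has an orthonormal basis $(\varphi_m)$ with*
$$
\sup_x\sum_m\log(m+1)\,\varphi_m(x)^2\le Kw^2 .
$$

*Proof.* Let $h_x\in H$ represent evaluation at $x$, so that $\|h_x-h_{x'}\|_H^2=\mathbb E(Z(x)-Z(x'))^2$. The majorising measure theorem (Talagrand, 2014, Theorem 2.4.1) provides sets $T_i\subset\{h_x:x\in\mathcal X\}$ with $|T_0|=1$, $|T_i|\le2^{2^i}$ and
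$$
\sup_x\sum_{i\ge0}2^{i/2}\operatorname{dist}(h_x,T_i)\le K_0\,\mathbb E\sup_xZ(x)\le K_0w,
$$
where $K_0$ is universal.

Let $E_i:=\operatorname{span}(T_0\cup\dots\cup T_i)$. Then $1+\dim E_i\le2^{2^i+1}$, and the union of the $E_i$ is dense in $H$. Choose an orthonormal basis by successively extending bases of $E_0,E_1,\dots$.

If $\varphi_m\in E_{i+1}\ominus E_i$, then $\log(m+1)\le2^{i+2}$. The sum of $\varphi_m(x)^2=\langle h_x,\varphi_m\rangle_H^2$ over these $m$ is at most $\operatorname{dist}(h_x,T_i)^2$. Therefore
$$
\sum_m\log(m+1)\varphi_m(x)^2\le\sigma^2+4\sum_i2^i\operatorname{dist}(h_x,T_i)^2\le\sigma^2+4K_0^2w^2 .
$$
Finally, $\sigma^2\le\frac\pi2w^2$. ∎

In the language of Wild et al. (2025), $\sum_m\log(m+1)\varphi_m\otimes\varphi_m$ is a bounded kernel, relative to which the covariance of $Z$ has eigenvalues $1/\log(m+1)$. This operator $C$ need not be of trace class. However, $e^{-2C^{-1}}$ is, and Lemma 8 needs no more.

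From now on, let $c_0:=\min\{1/6,\,1/(2\sqrt K)\}$ and $u:=\log(1/\gamma)\ge1$.

**Lemma 10.** *Assume the first inequality in (4), and generate data from a fixed $f$ with $\|f\|_\infty\le B$. With probability at least $1-\gamma$,*
$$
\tfrac12I_d+\sum_{n=1}^N\kappa\big(y_n,f(x_n)\big)A_nA_n^\top\succeq0\qquad\text{for all }N, \tag{6}
$$
*where $d$ and $A_1,\dots,A_N$ are those of Section 3.2 for that value of $N$.*

*Proof.* Put $\alpha_m:=2\log(m+1)+u$ and $g_m:=\sqrt{2\alpha_m}\,\varphi_m$. Then $\sum_me^{-\alpha_m}\le\gamma$. By Lemma 9 and (4),
$$
\sum_mg_m(x)^2\le4Kw^2+2u\sigma^2\le s .
$$
Apply Lemma 8 with $v_m=\langle h,\varphi_m\rangle_H/\sqrt{2\alpha_m}$. By density, it gives
$$
\tfrac12\|h\|_H^2+\sum_{n\le N}\kappa_nh(x_n)^2\ge0\qquad\text{for all }h\in H\text{ and all }N .
$$
The families $(h_{x_n})_{n\le N}$ and $(A_n)_{n\le N}$ have the same Gram matrix. Restricting $h$ to the span of the former yields (6). ∎

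## Appendix B. Boundedly Many Components

### B.1 Proof of Theorem 2

**Step 1: a splitting exists.** If all $\eta_m$ equal $\eta$, then
$$
w\le\eta\,\mathbb E\|F\|_\infty+\mathbb E\Big\|\sum_{m>M}\xi_m\psi_m\Big\|_\infty .
$$
This is arbitrarily small for large $M$ and small $\eta$. Since $\sigma\le\sqrt{\pi/2}\,w$, condition (4) can be met.

**Step 2: the mixture prior.** Let $\bar\Pi:=J^{-1}\sum_j\Pi_j$, $\Lambda_j:=d\Pi_j/d\Pi$ and $\Lambda:=J^{-1}\sum_j\Lambda_j$. The density $\Lambda_j$ is a product of $M$ Mehler kernels with correlations $\sqrt{1-\eta_m^2}$. Averaging over the anchor therefore gives $\mathbb E\Lambda_j(f)=1$ and
$$
\mathbb E\int\Lambda_j^2\,d\Pi=\prod_{m\le M}\sum_{i\ge0}(1-\eta_m^2)^i=\prod_{m\le M}\eta_m^{-2}.
$$
By independence of the anchors, Cauchy–Schwarz and (4), the quantity $\tau:=\int|\Lambda-1|\,d\Pi$ satisfies $\mathbb E\tau\le\gamma$.

Condition on the anchors from now on. Let $\mathbb P$ denote the original model. Let $\bar{\mathbb P}$ denote the model with the same design rule in which $j^*$ is uniform on $\{1,\dots,J\}$ and $F=\mu_{j^*}+Z$. The joint laws of $F$ and the entire data sequence under the two models are at total variation distance $\tau/2$.

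Let $\mathcal F_N$ be generated by the auxiliary randomness and the first $N$ observations. Let $\bar\Pi^N$ be the posterior under the prior $\bar\Pi$.

**Step 3: the true anchor is certified.** Under $\bar{\mathbb P}$, let $E$ be the event that $\|Z\|_\infty\le\rho/2$, that $\|F\|_\infty\le B$, and that (6) holds with $f=F$.

Since $w+\sigma\sqrt{2u}\le\rho/2$, Gaussian concentration shows that the first condition fails with probability at most $\gamma$. The second fails with probability at most $\gamma+\tau/2$. Applying Lemma 10 conditionally on $(j^*,Z)$, we obtain
$$
\bar{\mathbb P}(E^c)\le3\gamma+\tau/2 .
$$
On $E$, we have $\|\mu_{j^*}\|_\infty\le B+\rho$ and
$$
c''\big(y_n,\mu_{j^*}(x_n)\big)-2\rho L(y_n)\ge\kappa\big(y_n,F(x_n)\big).
$$
Thus (6) implies (1). On $E$, for every $N$, the anchor $j^*$ is certified and $F\in D^\circ_{j^*}$, where
$$
D_j^\circ:=\{f:\|f-\mu_j\|_N\le\rho/2\}.
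$$
Put $\beta_N:=\bar{\mathbb P}(E^c\mid\mathcal F_N)$.

**Step 4: discarded anchors carry little mass.** Let $j$ be certified. By (2) and the Brascamp–Lieb inequality, $\operatorname{Var}_{Q_j}g\le2\,\mathbb E_{Q_j}|\nabla g|^2$ for Lipschitz functions $g$ of $z$. Take
$$
g(z):=\min\Big\{1,\ \Big(\frac2\rho\max_n|A_n^\top z|-1\Big)_+\Big\}.
$$
This function is $2\sigma/\rho$-Lipschitz, vanishes on $D_j^\circ$ and equals one off $D_j$. Since $\sigma\le\rho/6$,
$$
Q_j(D_j^\circ)\,Q_j(D_j^c)\le\operatorname{Var}_{Q_j}g\le\frac{8\sigma^2}{\rho^2}\,Q_j(D_j\setminus D_j^\circ)\le\tfrac14Q_j(D_j\setminus D_j^\circ).
$$
If $S$ is admissible and $j\notin S$, then $Q_j(D_j^c)>1/4$, and so
$$
Q_j(D_j^\circ)\le Q_j(D_j\setminus D_j^\circ). \tag{7}
$$

On $D_j$, the modified and true losses agree. Hence the measure $\bar{\mathbb P}(j^*=j,\,F\in\cdot\mid\mathcal F_N)$ equals $\zeta_jQ_j$ on $D_j$, up to a factor common to all $j$. This has two consequences.

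First, $\widehat\Pi^N_S$ is the law of $F$ under $\bar{\mathbb P}(\cdot\mid\mathcal F_N)$, conditioned on the event $\{j^*\in S,\ F\in D_{j^*}\}$.

Second, we can bound the posterior probability that this event fails. The case that $j^*$ is uncertified or $F\notin D^\circ_{j^*}$ contributes at most $\beta_N$, by Step 3. In the remaining case, $j^*$ is certified, $j^*\notin S$ and $F\in D^\circ_{j^*}$. Summing (7) over such anchors bounds its contribution by
$$
\bar{\mathbb P}\big(F\in D_{j^*}\setminus D_{j^*}^\circ\mid\mathcal F_N\big)\le\beta_N .
$$
Whenever $\beta_N<1/2$, the measure $\widehat\Pi_S^N$ is therefore well defined and
$$
\operatorname{TV}\big(\bar\Pi^N,\widehat\Pi^N_S\big)\le2\beta_N\qquad\text{for all admissible }S. \tag{8}
$$

**Step 5: uniformity in $N$.** The sequence $\beta_N$ is a non-negative $\bar{\mathbb P}$-martingale. It ever exceeds $\varepsilon/4$ with probability at most $(12\gamma+2\tau)/\varepsilon$. The left side of (8) is a function of the data. Under $\mathbb P$, it is therefore at most $\varepsilon/2$ for all $N$ and $S$, except with probability
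$$
(12\gamma+2\tau)/\varepsilon+\tau/2 .
$$

Next, $\bar\Pi^N$ has density $\Lambda/\int\Lambda\,d\Pi_{\rm B}^N$ with respect to $\Pi_{\rm B}^N$. The triangle inequality gives
$$
\operatorname{TV}\big(\Pi^N_{\rm B},\bar\Pi^N\big)\le\int|\Lambda-1|\,d\Pi^N_{\rm B}.
$$
The right side is a $\mathbb P$-martingale with mean $\tau$. It ever exceeds $\varepsilon/2$ with probability at most $2\tau/\varepsilon$.

The total failure probability is at most $(12\gamma+5\tau)/\varepsilon$. Averaging over the anchors bounds it by $17\gamma/\varepsilon\le\varepsilon$. ∎

### B.2 Proof of Corollary 3

We use two published results for a strongly convex potential $V$ on $\mathbb R^d$ with bounded condition number.

- The unadjusted Langevin algorithm, started from a suitable Gaussian at the minimiser, reaches total variation $\varepsilon$ in $\widetilde O(d\varepsilon^{-2})$ steps (Vempala and Wibisono, 2019, Theorem 1).
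- The integral $\int e^{-V}$ can be estimated within a factor $1\pm\varepsilon$, with probability $3/4$, from $\widetilde O(d^{4/3}\varepsilon^{-2})$ queries and a comparable number of vector operations (Ge et al., 2020, Theorem 1.1).

By (2), both apply to each $V_j$ after preconditioning, and gradient descent finds its minimiser in logarithmically many steps. Checking (1) and preconditioning cost $O(N^3)$ per anchor. Each query costs $O(N^2)$.

With $O(\log(J/\varepsilon))$ repetitions, all estimates are accurate with probability $1-\varepsilon$. Then $S$ is admissible and $Q_j(D_j)\ge1/2$ for all $j\in S$, so Step 4 can be stopped after $O(\log(1/\varepsilon))$ trials. With exact weights and draws, that step samples (3). Since the acceptance probability is at least $1/2$, the errors in the weights and draws change its output law by $O(\varepsilon)$. This proves the first claim.

For the second claim, rescale so that $k(x,x)\le1$. Let $(\lambda_m,e_m)$ be the eigenpairs of the covariance operator on $H_k$, and take $\psi_m=\sqrt{\lambda_m}e_m$. With $\delta_0:=c_0\min\{\rho,\sqrt s\}$, put
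$$
v:=\frac{\delta_0^2}{4u},\qquad\eta_m^2:=\min\{1,v/\lambda_m\}.
$$
Only finitely many $\eta_m$ differ from one. We have $\sigma^2\le v$ and $w^2\le\sum_m\min\{\lambda_m,v\}$. The latter tends to zero with $\varepsilon$, so the first inequality in (4) holds for small $\varepsilon$.

Since $v\log_+(\lambda_m/v)\le\lambda_m$, dominated convergence gives
$$
\log\prod_m\eta_m^{-2}=\sum_m\log_+(\lambda_m/v)=o(1/v)=o\big(\log(1/\varepsilon)\big).
$$
Hence $J=\varepsilon^{-4-o(1)}$ satisfies (4). ∎

## Appendix C. Proof of Theorem 4

Distinct continuous functions $f$ give distinct laws of $(x_1,y_1)$. By Doob's argument (Ghosal and van der Vaart, 2017, Section 6.2), $F$ is almost surely a measurable function of the infinite data sequence. Martingale convergence gives
$$
\int g\,d\Pi^N_{\rm B}\to g(F)\quad\text{almost surely, for each }g\in L^1(\Pi). \tag{9}
$$

Fix $\gamma$, a level $B$ and a splitting as in Theorem 2. The law $\Pi_0$ of $Z$ has a positive density $\Lambda_0$ with respect to $\Pi$. Let $\Pi_0^N$ be the posterior under the prior $\Pi_0$.

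Apply (9) to $\Lambda_0$ and to $|\Lambda_0-q|$ for all rational $q$. This shows that $\Lambda_0/\int\Lambda_0\,d\Pi^N_{\rm B}$ is at vanishing $L^1(\Pi^N_{\rm B})$ distance from $1$. Hence
$$
\operatorname{TV}(\Pi^N_{\rm B},\Pi_0^N)\to0\quad\text{almost surely.}
$$
Apply (9) also to the indicators of a countable base of $C(\mathcal X)$. This shows that the convex set $U_N:=\{f:\|f-F\|_N\le\rho\}$ has posterior mass tending to one. Thus $\operatorname{TV}(\Pi^N_{\rm B},\Pi_0^N(\cdot\mid U_N))\to0$.

With probability at least $1-2\gamma$, we have $\|F\|_\infty\le B$ and (6) holds with $f=F$. Under $\Pi_0^N$, the potential of $z$ is $\frac12|z|^2+\sum_nc(y_n,A_n^\top z)$. On $U_N$, its Hessian is then at least
$$
I+\sum_n\kappa\big(y_n,F(x_n)\big)A_nA_n^\top\succeq\tfrac12I .
$$
So $\Pi_0^N(\cdot\mid U_N)$ is log-concave for every $N$. The conclusion holds with probability at least $1-2\gamma$, and $\gamma$ is arbitrary. ∎

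## Appendix D. Proof of Theorem 5

The likelihood part of the drift in (5) is Lipschitz, so there is a unique mild solution (Da Prato and Zabczyk, 2014, Chapter 7). It preserves $\Pi^N_{\rm B}$ (cf. Hairer et al., 2007). To see this, compose the loss with the projection onto finitely many eigenvectors of $C$, for which invariance is classical. As the projection increases, the solutions converge by Gronwall's lemma. The invariant measures converge in total variation because the likelihood is bounded.

**Step 1: curvature along a stationary path.** For $f\in H_k$, let $\Theta(f)$ be the smallest $\theta\ge0$ such that
$$
\|C^{-1/2}h\|_k^2+\sum_{n\le N}\kappa\big(y_n,f(x_n)\big)h(x_n)^2\ge-\theta\|h\|_k^2
$$
for all $h$ in the domain of $C^{-1/2}$.

Let $(\lambda_m,e_m)$ be the eigenpairs of $C$. Apply Lemma 8, conditionally on $F$, with $g_m=\sqrt s\,e_m$ and $\alpha_m=s(\lambda_m^{-1}+\theta)$. This gives
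$$
\mathbb P\big(\Theta(F)>\theta\big)\le e^{-s\theta}\sum_me^{-s/\lambda_m}\le e^{-s\theta}\operatorname{tr}C/s .
$$
Integrating the minimum of this bound and one gives $\mathbb E\,\Theta(F)\le\theta_0$.

Let $G$ solve (5) with $G_0=F$ and fresh noise. Given the data, $G_0\sim\Pi^N_{\rm B}$, so $G$ is stationary. For each time $\tau$, the pair $(G_\tau,\text{data})$ therefore has the law of $(F,\text{data})$. Markov's inequality yields
$$
\mathbb P\Big(\int_0^T\Theta(G_\tau)\,d\tau>1\Big)\le T\theta_0\le\varepsilon. \tag{10}
$$

**Step 2: coupling.** We use coupling by change of measure, as in Arnaudon et al. (2006). Let $j$ index the Voronoi cell containing $F$. Let $G'$ solve (5) from $f_j$ with the same noise and the additional drift
$$
u_\tau:=-\operatorname{proj}_\lambda\Big(\frac{\Delta_\tau}{T-\tau}\Big),\qquad\Delta:=G'-G,\qquad\lambda:=\frac{e\delta}T .
$$
Here $\operatorname{proj}_\lambda$ is the projection onto the centred ball of radius $\lambda$. This drift is bounded, and it is Lipschitz in $\Delta$ on compact subintervals of $[0,T)$. Thus $G'$ is defined on $[0,T]$.

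The noise cancels in $\Delta$, which solves $\dot\Delta=-C^{-1}\Delta+(\text{bounded forcing})$ and hence satisfies the usual energy identity. As long as $\|\Delta\|_k\le3\rho$, we have $|\Delta(x_n)|\le3\rho$, and the mean value theorem gives
$$
\big(c'(y_n,G'(x_n))-c'(y_n,G(x_n))\big)\Delta(x_n)\ge\kappa\big(y_n,G(x_n)\big)\Delta(x_n)^2 .
$$
For almost every such time,
$$
\frac12\frac d{d\tau}\|\Delta\|_k^2\le\Theta(G_\tau)\|\Delta\|_k^2-\|\Delta\|_k\min\Big\{\lambda,\frac{\|\Delta\|_k}{T-\tau}\Big\}. \tag{11}
$$

Suppose that $\|\Delta_0\|_k\le\delta$ and $\int_0^T\Theta(G_\tau)\,d\tau\le1$. Gronwall's lemma gives $\|\Delta\|_k\le e\delta<3\rho$, so (11) remains valid up to time $T$.

Put $\phi(\tau):=\|\Delta_\tau\|_k\exp\big(-\int_0^\tau\Theta(G_{\tau'})\,d\tau'\big)$. Almost everywhere on $\{\phi>0\}$,
$$
\phi'\le-\min\{\delta/T,\ \phi/(T-\tau)\}.
$$
The function $\phi(\tau)-\delta(1-\tau/T)$ is thus non-increasing wherever it is positive. It starts at or below zero, so it never becomes positive. Hence $G'_T=G_T$.

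**Step 3: removing the additional drift.** Condition on $F$ and the data. By Girsanov's theorem, $G'$ solves (5) under an equivalent measure, relative to which the original measure has entropy at most $\lambda^2T/4$. By Pinsker's inequality, the law of $G_T'$ is within total variation
$$
\lambda\sqrt{T/8}=\frac{e\delta}{\sqrt{8T}}\le\varepsilon
$$
of $P_T(f_j,\cdot)$.

Given only the data, $G_T\sim\Pi^N_{\rm B}$, while the law of $G'_T$ is within $\varepsilon$ of $\sum_j\pi_jP_T(f_j,\cdot)$. By Step 2 and (10),
$$
\mathbb P(G_T\ne G_T')\le\varepsilon+\Pi\Big(\min_j\|F-f_j\|_k>\delta\Big).
$$
This proves the claim at time $T$. Applying $P_{t-T}$ preserves $\Pi_{\rm B}^N$ and does not increase total variation, which proves it at time $t$. ∎

## Appendix E. Proof of Proposition 6

**Lemma 11.** *Let probability measures $\nu_N$ on $\mathbb R^d$ converge weakly to a purely atomic probability measure whose atoms have mass at most $p$. If each $\nu_N'$ is a mixture of $J$ log-concave measures, then $\liminf_N\operatorname{TV}(\nu_N,\nu_N')\ge1-Jp$.*

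*Proof.* Fix $\beta>0$. Choose $q<\infty$ atoms of total mass at least $1-\beta$, and surround them by disjoint open balls of radius $\varrho$.

Suppose a log-concave measure gives mass at least $\beta/q$ to two of the balls. Its projection onto the line through their centres has a log-concave density. This density reaches $\beta/(2q\varrho)$ in both projected intervals, and hence everywhere between them. For small $\varrho$, this contradicts its having total mass one.

Each component of $\nu_N'$ thus gives mass at least $\beta/q$ to at most one ball. Remove these balls, of which there are at most $J$. The union of the rest has $\nu'_N$-mass at most $\beta$ and $\nu_N$-mass at least $1-\beta-Jp-o(1)$. Now let $\beta\to0$. ∎

In all cases of the proposition, the posterior of $(F(1),\dots,F(d))$ is a product. It suffices to find the weak limits of its factors and apply Lemma 11.

*Case 1.* Each factor is symmetric, and it is consistent for $|F(m)|$ by Doob's theorem. Its limit is uniform on $\{\pm F(m)\}$, so $p=2^{-d}$.

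*Case 2.* The likelihood depends only on $F(m)$ modulo one, and the posterior is consistent for this residue. Conditionally on the residue, the posterior equals the prior. The $m$th factor therefore converges to the measure on $F(m)+\mathbb Z$ with weights proportional to $e^{-t^2/(2v_m)}$.

If $v_m\le\frac12$ and $|F(m)-\frac12|\le v_m$, the two heaviest atoms have weights within a factor $e$ of each other. Every atom then has mass below $3/4$. These events are independent and have probability at least $\sqrt{v_m/(2\pi)}\,(m+1)^{-1/8}$. By the Borel–Cantelli lemma, infinitely many occur, so $p\to0$ as $d\to\infty$.

*Case 3.* A pair of responses contributes the loss $\log(t^4-6t^2+25)$, up to a constant. This function is even and is minimised exactly at $\pm\sqrt3$. Along multiples of $2d$, each factor converges to the uniform measure on these two points, so $p=2^{-d}$.

*Last statement.* The limits are those of Case 2 with $v_m=1$. The second-heaviest atom lies in $[-1,1]$, so the heaviest has mass at most $(1+e^{-1/2})^{-1}<2/3$. Thus $p\le(2/3)^M$. ∎
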